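\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\bq}{\overline{Q}}
\newcommand{\br}{\overline{R}}
\newcommand{\hg}{\widehat{\nabla C}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof of Policy Gradient Methods for the
Linear Quadratic Regulator with Random Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

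\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of D.~Li's theorem that the model-free policy
gradient method converges globally, at a linear rate, for the discrete-time
linear quadratic problem with i.i.d.\ random parameters. We insert the state
covariance of one policy into the Lyapunov equation of a nearby policy. The
resulting two-sided matrix inequality gives stability of the nearby policy, a
first-order expansion of the cost, and the error of truncating a rollout. The
only concentration result needed is the scalar Bernstein inequality. The
assumptions, the algorithm and the iteration count are unchanged. All constants
are explicit, and the conditions on the parameters of the algorithm are milder
in order.

\noindent{\bf Key words}: linear quadratic control, random parameters,
model-free policy gradient, Lyapunov inequality

\noindent{\bf AMS subject classification}: 49N10, 68W40, 93E35
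\end{abstract}

\section{Introduction}

In a linear quadratic (LQ) problem with random parameters, the matrices of the
system and of the cost are redrawn at every time step. When their law is known,
an optimal linear feedback is obtained from a Riccati equation~\cite{de1982}.
When it is not, one can run gradient descent on the feedback matrix and estimate
each gradient from observed costs. This is the model-free policy gradient method.

Fazel et al.~\cite{fazel2018} proved that the method converges globally when the
parameters are deterministic and the initial state is bounded. Hambly et
al.~\cite{hambly2021} treated sub-Gaussian additive noise over a finite horizon,
and Gravell et al.~\cite{gravell2021} treated structured multiplicative noise.
D.~Li~\cite[Theorem~2]{li2024} then allowed arbitrary bounded i.i.d.\ parameters
and a sub-Gaussian initial state. That proof extends the perturbation theory
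of~\cite{fazel2018,gravell2021} for the covariance, the value matrix, the cost and
the gradient, and adds a concentration theory for the state process.

There are shorter treatments of parts of this subject. For exact gradients, one
can use compactness of sublevel sets~\cite{bu2019,hu2023}. Compactness alone does
not show how the step size depends on the initial cost, and quantitative versions
estimate the Hessian through further Lyapunov equations~\cite{bu2019,zhang2024}.
For estimated gradients and deterministic system matrices, Malik et
al.~\cite{malik2020}, Cassel and Koren~\cite{cassel2021}, and Y.~Li and
Xie~\cite{lixie2026} obtain sharper rates. Their arguments take as input local
stability and smoothness estimates that go back to~\cite{fazel2018}.

Here we prove the theorem of~\cite{li2024} in its full quantitative form, without
importing any such estimate.

\subsection{Problem formulation and preliminaries}

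The state $x_t\in\R^n$, the control $u_t\in\R^m$ and the stage cost $c_t$ satisfy
\[
x_{t+1}=A_{t+1}x_t+B_{t+1}u_t,\qquad c_t=x_t\T Q_{t+1}x_t+u_t\T R_{t+1}u_t .
\]
The tuples $(A_t,B_t,Q_t,R_t)$ are independent copies of $(A,B,Q,R)$, where
$Q,R\succeq0$, and they are independent of $x_0$. The four matrices in a tuple may
depend on each other. For the policy $u_t=-Lx_t$, put
\[
C(L)=\E\sum_{t\ge0}c_t,\qquad Q_L=\bq+L\T\br L,\qquad
\FF_L(X)=\E\big[(A-BL)X(A-BL)\T\big],
\]
where a bar denotes expectation. The linear map $\FF_L$ acts on symmetric
matrices, and it preserves the order $\preceq$. The admissible (mean-square
stabilizing) policies form the set
\[
U_{ad}=\{L\in\R^{m\times n}:\rho(\FF_L)<1\}
=\{L\in\R^{m\times n}:\FF_L^t\to0\text{ as }t\to\infty\}.
\]

\begin{assumption}\label{ass:1}
The variables $\|x_0\|^2$, $\|A\|^2$, $\|B\|^2$, $\|Q\|$, $\|R\|$ are integrable,
$\bq\succ0$, $\br\succ0$, and $U_{ad}$ is nonempty.
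\end{assumption}

Under Assumption~\ref{ass:1}, $C$ has a minimizer $L^*\in U_{ad}$~\cite{de1982}.
This classical fact is part of the formulation in~\cite{li2024}, and it is the
only result from control theory that we quote.

Let $\Sigma_0=\E[x_0x_0\T]$. Independence gives $\E[x_tx_t\T]=\FF_L^t(\Sigma_0)$
and $\E c_t=\ip{Q_L}{\FF_L^t(\Sigma_0)}$. For $L\in U_{ad}$, define the aggregate
covariance $\Sigma_L=\sum_{t\ge0}\FF_L^t(\Sigma_0)\succeq\Sigma_0$ and the value
matrix $P_L=\sum_{t\ge0}(\FF_L^*)^t(Q_L)\succeq0$. Here
$\FF_L^*(X)=\E[(A-BL)\T X(A-BL)]$ is the adjoint of $\FF_L$. Directly from these
series,
\begin{equation}\label{eq:lyap}
\Sigma_L-\FF_L(\Sigma_L)=\Sigma_0,\qquad P_L-\FF_L^*(P_L)=Q_L,\qquad
C(L)=\ip{Q_L}{\Sigma_L}=\ip{P_L}{\Sigma_0}.
\end{equation}

\subsection{Our contributions}

The contribution is a simpler proof. It differs from that of~\cite{li2024} in
three places.
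\begin{itemize}
\item One matrix inequality, \eqref{eq:key} below, shows that nearby policies are
admissible, that their covariances are close, and that their rollouts can be
truncated. It replaces the perturbation bounds for $(I-\FF_L)^{-1}$, the argument
by continuity of the spectral radius, and the separate truncation analysis
\cite[Sections~4.2 and~5.1]{li2024}.
\item One first-order expansion of $C$ identifies the gradient, proves descent and
bounds the bias of the estimator. We need no perturbation bound for $P_L$ or
$\nabla C$ and no smoothed cost \cite[Sections~5.2 and~5.4]{li2024}. We do not use
the Hessian or compactness either.
\item One pathwise bound on the cost of a whole rollout reduces the sampling error
to averages of i.i.d.\ scalars. It replaces the sub-Gaussian analysis of the state
process and both matrix Bernstein inequalities
\cite[Sections~5.3 and~5.4]{li2024}.
\end{itemize}

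The individual tools are known. Lemma~\ref{lem:gd}, and the bounds on $P_L$ and
$\Sigma_L$ by the cost, are due to~\cite{fazel2018} and were carried over to random
parameters in~\cite{gravell2021,li2024}. Monotonicity of $\FF_L$ is
classical~\cite{de1982} and is also used in~\cite{li2024}. Covariance matrices
serve as stability certificates in~\cite{cohen2018}, and logarithmic rollout
lengths for deterministic systems appear in~\cite{mohammadi2022,lixie2026}.
Bounding the bias of a random-direction estimator by Taylor expansion is standard
in derivative-free optimization~\cite{spall1992,nesterov2017}. The descent
recursion with a squared gradient error follows~\cite{cassel2021}. We prove each
of these facts in the form in which it is used.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\rho$ for
the spectral radius. The inner product $\ip{X}{Y}=\tr(X\T Y)$ has norm
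$\|\cdot\|_F$. The smallest eigenvalues of $\Sigma_0$, $\bq$, $\br$ are $\mu$,
$\sigma_Q$, $\sigma_R$. We put $d=mn$, $\Delta(L)=C(L)-C(L^*)$ and
$\log_+x=\log\max\{1,x\}$.

\subsection{Outline}

Section~\ref{sec:main} states the results. Section~\ref{sec:mb} proves the matrix
inequality and treats exact gradients. Section~\ref{sec:mf} proves the main
theorem. Routine computations are in Appendix~\ref{sec:app}. The algorithm is that
of~\cite{li2024}, where numerical experiments can be found.

\section{Main results}\label{sec:main}

The main result is Theorem~\ref{thm:mf}. Its counterpart for exact gradients,
Theorem~\ref{thm:mb}, is obtained on the way.

\subsection{Model-based policy gradient method}

\begin{assumption}\label{ass:2}
$\Sigma_0\succ0$, that is, $\mu>0$.
\end{assumption}

Fix an initial policy $L_0\in U_{ad}$ and set
\begin{gather*}
a=\max\big\{\E\|A\|^2,\ \E\|B\|^2,\ \tr\bq,\ \|\br\|,\ \sigma_Q^{-1},\
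\sigma_R^{-1},\ \mu,\ \mu^{-1}\big\}\ge1,\\
\gamma=1+C(L_0),\qquad \kappa=5a^2\sqrt\gamma,\qquad
\lambda=\frac{\mu^2\sigma_R}{\|\Sigma_{L^*}\|},\qquad
\eta^*=\frac1{12\kappa^8}.
\end{gather*}

\begin{theorem}\label{thm:mb}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $0<\eta\le\eta^*$. The
iterates $L_{j+1}=L_j-\eta\nabla C(L_j)$ are admissible and satisfy
$\Delta(L_{j+1})\le(1-2\eta\lambda)\Delta(L_j)$ for all $j\ge0$.
\end{theorem}

This is \cite[Theorem~1]{li2024}, with $\eta^*$ of order $\gamma^{-4}$ in place of
$\gamma^{-5}$.

\subsection{Model-free policy gradient method}

The model-free iteration is
\begin{equation}\label{eq:update}
L_{j+1}=L_j-\eta\,\hg(L_j),
\end{equation}
where each step calls Algorithm~\ref{alg:1} with fresh randomness. The algorithm
is the one-point estimator of~\cite{flaxman2005}, as used
in~\cite{fazel2018,li2024}.

\begin{algorithm}[ht]
\caption{Gradient estimation from rollouts}\label{alg:1}
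\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE policy $L$, sample size $N$, rollout length $l$, radius $r$
\FOR{$i=1,\dots,N$, independently,}
\STATE Draw $U_i$ uniformly from the sphere $\{U\in\R^{m\times n}:\|U\|_F=r\}$.
\STATE Run the policy $L+U_i$ from a new copy of $x_0$ and record
$\widehat C_i=c_0+\dots+c_{l-1}$.
\ENDFOR
\ENSURE $\hg(L)=\frac1N\sum_{i=1}^N\frac{d}{r^2}\widehat C_iU_i$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:3}
There are constants $\sigma_0$ and $K\ge1$ such that
\begin{enumerate}
\item $\E\exp\big(v\T(x_0-\overline{x_0})\big)\le\exp(\sigma_0^2\|v\|^2/2)$ for all
$v\in\R^n$;
\item $\max\{\|A\|,\|B\|,\|Q\|,\|R\|\}\le K$ almost surely.
\end{enumerate}
\end{assumption}

We put $s=1+8n\sigma_0^2+4\tr\Sigma_0$.

\begin{theorem}\label{thm:mf}
Let Assumptions~\ref{ass:1}, \ref{ass:2} and~\ref{ass:3} hold, and let
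$L_0\in U_{ad}$. Let $0<\epsilon\le1+\Delta(L_0)$, $0<\delta<1$,
$0<\eta\le\eta^*$, and
\[
k=\left\lceil\frac{\|\Sigma_{L^*}\|}{\eta\mu^2\sigma_R}
\log_+\frac{C(L_0)-C(L^*)}{\epsilon}\right\rceil .
\]
Suppose that
\begin{equation}\label{eq:param}
0<r\le\frac{\sqrt{\lambda\epsilon}}{16d\kappa^8},\qquad
l\ge4\kappa^2\log\frac1r,\qquad
N\ge\frac{16d^3s^2(2K\kappa)^{4l}}{\lambda\epsilon r^2}\log\frac{2d(k+1)}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$, the iterates $L_1,\dots,L_{k+1}$
of~\eqref{eq:update} are admissible and
\[
C(L_{k+1})-C(L^*)<\epsilon .
\]
\end{theorem}

The upper bound on $\epsilon$ loses nothing, since for larger $\epsilon$ the policy
$L_0$ already has the required accuracy. The next statement recovers
\cite[Theorem~2]{li2024} in its original form. It is a comparison of thresholds,
carried out in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:li}
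There are positive constants $\cc_1,\dots,\cc_4$ depending only on the model, with
$\cc_1$ depending only on $a$, such that the conditions on $(\eta,r,l,N)$ in
Theorem~\ref{thm:mf} hold whenever
\begin{gather*}
0<\eta\le\cc_1\gamma^{-5},\qquad 0<r\le\cc_2\gamma^{-5}\epsilon,\qquad
l\ge\frac{\cc_3\gamma^2}{\epsilon r},\\
N\ge(\cc_4\gamma)^{4l}\frac{l^2}{\epsilon^2r^2}
\Big(\log\log\frac1\epsilon+\log\frac1\delta+\log\frac1\eta+\log l\Big).
\end{gather*}
Here $\log\log(1/\epsilon)$ is read as $0$ for $\epsilon>1/e$, where it would be
negative or undefined.
\end{corollary}

As in~\cite{li2024}, the threshold for $N$ is exponential in $l$. However,
\eqref{eq:param} permits $r$ of order $\sqrt\epsilon$ and $l$ of order
$\log(1/\epsilon)$. With these choices the threshold is polynomial in $1/\epsilon$,
with a degree that depends on $K$ and $\kappa$.

\section{Convergence analysis of the model-based method}\label{sec:mb}

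From now on Assumptions~\ref{ass:1} and~\ref{ass:2} are in force. We work on the
sublevel set
\[
S=\{L\in U_{ad}:C(L)\le\gamma\}=\{L\in U_{ad}:\Delta(L)\le1+\Delta(L_0)\}.
\]
For $L\in U_{ad}$, put
\[
R_L=\br+\E[B\T P_LB],\qquad E_L=R_LL-\E[B\T P_LA],\qquad G_L=2E_L\Sigma_L .
\]
Lemma~\ref{lem:key} will show that $G_L$ is the gradient of $C$.

\subsection{Gradient dominance and bounds on the sublevel set}\label{sec:gd}

The following two lemmas are direct consequences of~\eqref{eq:lyap}. They are
proved in Appendix~\ref{app:gd}.

\begin{lemma}[Cost difference and gradient dominance]\label{lem:gd}
If $L$ and $L'=L+D$ are admissible, then
\begin{equation}\label{eq:diff}
C(L')-C(L)=\ip{D\T E_L+E_L\T D+D\T R_LD}{\Sigma_{L'}}.
\end{equation}
Moreover, $\|G_L\|_F^2\ge4\lambda\Delta(L)$.
\end{lemma}

\begin{lemma}[Bounds on $S$]\label{lem:bounds}
We have $\gamma\le\kappa^2$ and $\lambda\le\kappa^2$. If $L\in S$ and $L'=L+D$ with
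$\|D\|_F\le1$, then
\begin{gather*}
\|L'\|\le\kappa,\qquad \|\Sigma_L\|\le\mu\kappa^2,\qquad
\mu\tr Q_{L'}\le\kappa^2,\qquad \mu\|R_L\|\le\kappa^2,\qquad
\mu\|E_L\|_F\le\kappa^3,\\
\|\FF_{L'}(\Sigma_L)-\FF_L(\Sigma_L)\|\le\mu\kappa^3\|D\|_F .
\end{gather*}
\end{lemma}

In particular, $\|G_L\|_F\le2\kappa^5$ on $S$, and $\eta^*\lambda\le1/12$.

\subsection{Comparison of covariances}

The idea is that $\Sigma_L$ solves the Lyapunov equation of a nearby policy $L'$,
up to a small relative change in the initial covariance. We do not need to know
beforehand that $L'$ is admissible.

\begin{lemma}[Comparison]\label{lem:key}
Let $L\in S$ and $L'=L+D$ with $\|D\|_F\le1/(2\kappa^3)$. Then $L'\in U_{ad}$, and
\begin{gather}
\FF_{L'}^t(\Sigma_{L'})\preceq2e^{-t/(2\kappa^2)}\,\Sigma_L\qquad(t\ge0),
\label{eq:decay}\\
\big|C(L')-C(L)-\ip{G_L}{D}\big|\le6\kappa^8\|D\|_F^2 .\label{eq:taylor}
\end{gather}
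In particular, $\nabla C(L)=G_L$.
\end{lemma}

\begin{proof}
Let $\theta=\kappa^3\|D\|_F\le1/2$. By~\eqref{eq:lyap} and Lemma~\ref{lem:bounds},
the matrix $\Sigma_L-\FF_{L'}(\Sigma_L)$ differs from $\Sigma_0$ by at most
$\theta\mu$ in norm. Since $\mu I\preceq\Sigma_0$,
\begin{equation}\label{eq:key}
(1-\theta)\Sigma_0\ \preceq\ \Sigma_L-\FF_{L'}(\Sigma_L)\ \preceq\
(1+\theta)\Sigma_0 .
\end{equation}

As $\Sigma_0\succeq\mu I\succeq\kappa^{-2}\Sigma_L$, the left inequality gives
$\FF_{L'}(\Sigma_L)\preceq(1-\frac1{2\kappa^2})\Sigma_L$. Hence
$\FF_{L'}^t(\Sigma_L)\preceq e^{-t/(2\kappa^2)}\Sigma_L$. Every symmetric matrix
lies between two multiples of $\Sigma_L\succ0$, so $\FF_{L'}^t\to0$ and
$L'\in U_{ad}$.

Now apply $\FF_{L'}^t$ to~\eqref{eq:key} and sum over $t\ge0$. The middle term
telescopes, and we get
\[
(1-\theta)\Sigma_{L'}\preceq\Sigma_L\preceq(1+\theta)\Sigma_{L'} .
\]
Thus $\Sigma_{L'}\preceq2\Sigma_L$, which proves~\eqref{eq:decay}, and
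$\|\Sigma_{L'}-\Sigma_L\|\le\theta\|\Sigma_{L'}\|$. By~\eqref{eq:diff}, the left
side of~\eqref{eq:taylor} is
\begin{align*}
\big|2\ip{E_L(\Sigma_{L'}-\Sigma_L)}{D}+\ip{D\T R_LD}{\Sigma_{L'}}\big|
&\le\|\Sigma_{L'}\|\big(2\kappa^3\|E_L\|_F+\|R_L\|\big)\|D\|_F^2\\
&\le2\kappa^2(2\kappa^6+\kappa^2)\|D\|_F^2\le6\kappa^8\|D\|_F^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mb}}

We allow an error in the gradient, so that one lemma serves both theorems.

\begin{lemma}[One step]\label{lem:step}
Let $L\in S$, $0<\eta\le\eta^*$ and $\|Z\|_F\le\kappa^2$. Then $L'=L-\eta(G_L+Z)$ is
admissible and
\[
\Delta(L')\le(1-2\eta\lambda)\Delta(L)+\frac\eta2\|Z\|_F^2 .
\]
\end{lemma}

\begin{proof}
The step $D=-\eta(G_L+Z)$ has $\|D\|_F\le3\kappa^5\eta\le1/(2\kappa^3)$, so
Lemma~\ref{lem:key} applies. Since $6\kappa^8\le1/(2\eta)$,
\[
C(L')-C(L)\le\ip{G_L}{D}+\frac{\|D\|_F^2}{2\eta}
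=\frac\eta2\big(\|Z\|_F^2-\|G_L\|_F^2\big).
\]
Now use $\|G_L\|_F^2\ge4\lambda\Delta(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mb}]
If $L_j\in S$, then Lemma~\ref{lem:step} with $Z=0$ gives the stated inequality,
and hence $L_{j+1}\in S$. Since $L_0\in S$, the theorem follows by induction.
\end{proof}

\section{Convergence analysis of the model-free method}\label{sec:mf}

In this section the hypotheses of Theorem~\ref{thm:mf} hold. Put
$\tau=\sqrt{\lambda\epsilon}$. Since $\epsilon\le\gamma$, Lemma~\ref{lem:bounds}
gives $\tau\le\kappa^2$, and then~\eqref{eq:param} gives $r\le1/(2\kappa^3)$. We
bound the bias and the sampling error of $\hg(L)$ by $\tau/2$ each.

\subsection{Bias of the gradient estimator}

\begin{lemma}\label{lem:bias}
For $L\in S$ we have $\|\E\hg(L)-G_L\|_F\le\tau/2$.
\end{lemma}

\begin{proof}
Write $U=U_1$ and $L'=L+U$. By~\eqref{eq:decay}, Lemma~\ref{lem:bounds} and the
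choice of $l$,
\[
0\le C(L')-\E[\widehat C_1\mid U]=\ip{Q_{L'}}{\FF_{L'}^l(\Sigma_{L'})}
\le2e^{-l/(2\kappa^2)}\|\Sigma_L\|\tr Q_{L'}\le2\kappa^4r^2 .
\]
Together with~\eqref{eq:taylor}, this gives
\[
\E[\widehat C_1\mid U]=C(L)+\ip{G_L}{U}+\xi(U),\qquad|\xi(U)|\le8\kappa^8r^2 .
\]
By symmetry, the entries of $U$ are centered and uncorrelated, with variance
$r^2/d$. Multiplying by $dU/r^2$ and taking expectations, we obtain
$\E\hg(L)=G_L+\frac d{r^2}\E[\xi(U)U]$. The last term has Frobenius norm at most
$8d\kappa^8r\le\tau/2$.
\end{proof}

\subsection{Concentration of the gradient estimator}\label{sec:conc}

Assumption~\ref{ass:3} is used only in this subsection. We need two textbook facts
(see~\cite{ver2018}), whose proofs are recalled in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:prob}
\textup{(i)} $\E\exp(\|x_0\|^2/s)\le2$.

\textup{(ii)} If $Y_1,\dots,Y_N$ are i.i.d.\ real random variables with
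$\E e^{|Y_1|/b}\le2$, and $0<y\le2b$, then
\[
\Prob\Big(\Big|\frac1N\sum_{i=1}^NY_i-\E Y_1\Big|>y\Big)
\le2\exp\Big(-\frac{Ny^2}{4b^2}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
For $L\in S$ we have
$\Prob\big(\|\hg(L)-\E\hg(L)\|_F>\tau/2\big)\le\delta/(k+1)$.
\end{lemma}

\begin{proof}
Let $q=(2K\kappa)^2$. Since $\|L+U_i\|\le\kappa$, each rollout almost surely
satisfies $\|x_{t+1}\|^2\le q\|x_t\|^2$ and
$0\le c_t\le K(1+\kappa^2)\|x_t\|^2\le(q-1)\|x_t\|^2$. Summing over $t<l$ gives
\begin{equation}\label{eq:path}
0\le\widehat C_i\le q^l\|x_0^{(i)}\|^2,
\end{equation}
where $x_0^{(i)}$ is the initial state of the $i$-th rollout. By
Lemma~\ref{lem:prob}(i), each entry $Y_i$ of $\frac d{r^2}\widehat C_iU_i$ therefore
satisfies $\E e^{|Y_i|/b}\le2$ with $b=dsq^l/r$. Apply Lemma~\ref{lem:prob}(ii) to
each of the $d$ entries, with $y=\tau/(2\sqrt d)\le\kappa^2\le b$. The probability
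in question is at most
\[
2d\exp\Big(-\frac{N\tau^2}{16db^2}\Big)
=2d\exp\Big(-\frac{N\lambda\epsilon r^2}{16d^3s^2(2K\kappa)^{4l}}\Big)
\le\frac\delta{k+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mf}}

\begin{proof}
For $0\le j\le k$, let $\Omega_j$ be the event that $L_j\in S$ and
$\|\hg(L_j)-G_{L_j}\|_F>\tau$. The randomness drawn at step $j$ is independent of
$L_j$. Conditioning on $L_j$ and using Lemmas~\ref{lem:bias} and~\ref{lem:conc}, we
get $\Prob(\Omega_j)\le\delta/(k+1)$. With probability at least $1-\delta$, then,
none of these events occurs. Assume that this is so.

If $j\le k$ and $L_j\in S$, then Lemma~\ref{lem:step} shows that $L_{j+1}$ is
admissible and
\[
\Delta(L_{j+1})\le(1-2\eta\lambda)\Delta(L_j)+\frac{\eta\lambda\epsilon}2
\le(1-\eta\lambda)\max\{\Delta(L_j),\epsilon\}.
\]
The right side is at most $1+\Delta(L_0)$, so $L_{j+1}\in S$. By induction the
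inequality holds for all $j\le k$. Iterating it, and using
$(1-\eta\lambda)^k\Delta(L_0)\le e^{-\eta\lambda k}\Delta(L_0)\le\epsilon$, we
conclude that
\[
\Delta(L_{k+1})\le(1-\eta\lambda)\max\big\{(1-\eta\lambda)^k\Delta(L_0),\,
\epsilon\big\}<\epsilon.\qedhere
\]
\end{proof}

\begin{remark}[Unbounded parameters]\label{rem:moments}
In place of Assumption~\ref{ass:3}, suppose only that $\E\|x_0\|^4<\infty$, and that
$K\ge1$ bounds the $L^4$ norms of $\|A\|,\|B\|$ and the $L^2$ norms of
$\|Q\|,\|R\|$. The parameters at time $t+1$ are independent of $x_t$, so the
inequalities leading to~\eqref{eq:path} hold for $L^2$ norms. Hence
$\E\widehat C_i^{\,2}\le q^{2l}\E\|x_0\|^4$. Chebyshev's inequality now gives
Lemma~\ref{lem:conc}, and with it Theorem~\ref{thm:mf}, provided that the condition
on $N$ is replaced by
\[
N\ge\frac{4d^2(2K\kappa)^{4l}\,\E\|x_0\|^4}{\lambda\epsilon r^2}\cdot
\frac{k+1}{\delta}.
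\]
\end{remark}

\section{Conclusions}

Global convergence of the model-free policy gradient method with random parameters
follows from the cost difference identity, the comparison~\eqref{eq:key} and a
scalar tail bound. Boundedness of the parameters, whose relaxation was proposed
in~\cite{li2024}, matters only for the tail bound. By Remark~\ref{rem:moments} it
can be replaced by moment conditions, at the price of a sample size linear in
$(k+1)/\delta$. We have not tried to optimize the powers of $\kappa$ or the
dependence of $N$ on $l$.

\appendix
\section{Proofs of technical results}\label{sec:app}

\subsection{Proofs for Section~\ref{sec:gd}}\label{app:gd}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
By~\eqref{eq:lyap},
\[
C(L')-C(L)=\ip{Q_{L'}}{\Sigma_{L'}}-\ip{P_L}{\Sigma_{L'}-\FF_{L'}(\Sigma_{L'})}
=\ip{H}{\Sigma_{L'}},
\]
where $H=Q_{L'}+\FF_{L'}^*(P_L)-P_L$. The matrix $H$ is quadratic in $D$ and
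vanishes at $D=0$. Expanding it gives $H=D\T E_L+E_L\T D+D\T R_LD$, which
is~\eqref{eq:diff}.

From $R_L\succeq\sigma_RI$ and $(\sigma_RD+E_L)\T(\sigma_RD+E_L)\succeq0$ we get
$H\succeq-E_L\T E_L/\sigma_R$. Taking $L'=L^*$ yields
$\Delta(L)\le\|\Sigma_{L^*}\|\|E_L\|_F^2/\sigma_R$. Finally,
$\|G_L\|_F\ge2\mu\|E_L\|_F$ because $\Sigma_L\succeq\mu I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Clearly $\gamma\le\kappa^2$. Since $\|\Sigma_{L^*}\|\ge\mu$, we have
$\lambda\le\mu\sigma_R\le a^2\le\kappa^2$. By~\eqref{eq:lyap} and
$\Sigma_L\succeq\Sigma_0\succeq\mu I$, each of $\mu\tr P_L$, $\sigma_Q\|\Sigma_L\|$
and $\mu\sigma_R\|L\|_F^2$ is at most $C(L)\le\gamma$. Using also
$\E[\|A\|\|B\|]\le a$, we obtain in turn
\begin{gather*}
\|L\|_F\le a\sqrt\gamma,\qquad \|L'\|_F\le2a\sqrt\gamma,\qquad
\|\Sigma_L\|\le\mu a^2\gamma,\qquad \mu\tr Q_{L'}\le a^2+4a^4\gamma,\\
\mu\|R_L\|\le a^2+a\gamma\le2a^2\gamma,\qquad
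\mu\|E_L\|_F\le\mu\|R_L\|\|L\|_F+a\mu\tr P_L\le3a^3\gamma^{3/2}.
\end{gather*}
These imply the first five bounds. For the last one, let $M=A-BL$ and $M'=A-BL'$.
Then
\[
\FF_L(\Sigma_L)-\FF_{L'}(\Sigma_L)
=\E\big[BD\,\Sigma_L(M')\T+M\Sigma_L(BD)\T\big].
\]
Since $\E[\|B\|(\|M\|+\|M'\|)]\le2a+3a^2\sqrt\gamma\le\kappa$, this matrix has norm
at most $\kappa\|\Sigma_L\|\|D\|\le\mu\kappa^3\|D\|_F$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:conc}}\label{app:prob}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
(i) We linearize the square by a Gaussian integral, as in~\cite{hsu2012}. Let
$z=x_0-\overline{x_0}$, and let $g$ be an independent standard Gaussian vector in
$\R^n$. Since $4\sigma_0^2/s\le1/2$,
\[
\E e^{2\|z\|^2/s}=\E e^{2g\T z/\sqrt s}\le\E e^{2\sigma_0^2\|g\|^2/s}
=(1-4\sigma_0^2/s)^{-n/2}\le e^{4n\sigma_0^2/s}.
\]
As $\|x_0\|^2\le2\|z\|^2+2\tr\Sigma_0$, it follows that
$\E e^{\|x_0\|^2/s}\le e^{(4n\sigma_0^2+2\tr\Sigma_0)/s}\le e^{1/2}<2$.

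(ii) For $|v|\le1/b$, the exponential series gives
$e^{vY_1}\le1+vY_1+v^2b^2(e^{|Y_1|/b}-1)$. Hence
$\E e^{vY_1}\le\exp(v\,\E Y_1+v^2b^2)$. Apply Markov's inequality to
$\exp\big(v\sum_i(Y_i-\E Y_1)\big)$ with $v=\pm y/(2b^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:li}}\label{app:cor}

\begin{proof}
Let $c=5a^2$, so that $\kappa=c\sqrt\gamma$, and let $c'=2+\log_+(2d/\lambda)$. Take
\[
\cc_1=\frac1{12c^8},\qquad \cc_2=\frac{\sqrt\lambda}{16dc^8},\qquad \cc_3=4c^2,
\qquad \cc_4=2Kc\Big(1+\frac{16d^3s^2c'}{\lambda}\Big).
\]
Recall that $\gamma\ge\max\{1,\epsilon\}$. The conditions on $\eta$, $r$ and $l$
follow from $\gamma^{-5}\le\gamma^{-4}$, $\epsilon/\gamma\le\sqrt\epsilon$ and
$\gamma/(\epsilon r)\ge\log(1/r)$, respectively.

For $N$, put $w=\max\{1,\log(1/\epsilon)\}$. Then
$\log_+(\Delta(L_0)/\epsilon)\le\log\gamma+w\le\gamma w$. Both $\eta\lambda$ and
$\eta\gamma$ are at most $1/12$, so
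$k+1\le2+\gamma w/(\eta\lambda)\le w/(\eta^2\lambda)$. As $\log(1/\eta)\ge1$,
\[
\log\frac{2d(k+1)}\delta\le c'\Big(\log w+\log\frac1\delta+\log\frac1\eta\Big).
\]
It remains to note that
\[
\frac{16d^3s^2c'(2K\kappa)^{4l}}{\lambda\epsilon r^2}
\le\frac{16d^3s^2c'}{\lambda}\cdot\frac{(2Kc)^{4l}\gamma^{2l+1}}{\epsilon^2r^2}
\le\frac{(\cc_4\gamma)^{4l}}{\epsilon^2r^2}.\qedhere
\]
\end{proof}

\end{document}
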